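# Testing Zipf's law when Heaps' law holds: exact error exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The words of a text are drawn independently from a distribution with a power tail. We observe only the Heaps curve, that is, the number of different words as a function of the length. The same mean curve is produced by a text whose new words appear independently of each other, and such a text need not obey Zipf's law. We ask how well the two can be told apart. We prove that the optimal error probabilities tend to zero, but only as powers of the length, and we find the exponents as explicit integrals of the gamma function. A test that does not use the parameters attains them. The same test, with the same exponents, is optimal against Pitman–Yor texts.

## 1 Introduction

A text $X_1,X_2,\ldots$ is written by drawing words independently from a countable dictionary. Word $i$ has probability $p_i>0$, and these probabilities obey Zipf's law
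$$p_i\sim c\,i^{-1/\theta},\qquad 0<\theta<1,\quad c>0.\tag{1}$$
Let $R_k$ count the different words among the first $k$. Put $\xi_k=R_k-R_{k-1}$, $m_k=\mathbf E\xi_k$ and $C=c^\theta\Gamma(1-\theta)$. We call $(R_1,\ldots,R_n)$ the *Heaps curve*.

Bahadur (1960) and Karlin (1967) derived Heaps' law $R_k\sim Ck^\theta$ from (1). Chebunin and Kovalevskii (2016) proved a functional central limit theorem for the curve, with limiting covariance $K(s,t)=(s+t)^\theta-\max(s,t)^\theta$.

Chebunin and Kovalevskii (2017) turned this theorem into an omega-squared test for Zipf's law. They assume $p_i=ci^{-1/\theta}(1+o(i^{-1/2}))$, which gives
$$\mathbf ER_k=Ck^\theta+o(k^{\theta/2}).\tag{2}$$
Chakrabarty et al. (2019) adapted the test to the Zipf–Mandelbrot law.

Heaps' law, however, does not require Zipf's law. Let the indicators $\xi_k$ be independent, with success probabilities $q_1=1$ and
$$0<q_k<1\quad(k\ge2),\qquad q_k=m_k+o(k^{\theta/2-1}).\tag{3}$$
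We call this the model of *independent innovations*. Such indicators underlie Simon's (1955) model, its version by Zanette and Montemurro (2005), and the discovery models of Zito et al. (2020). The old words may be repeated by any rule. For example, every repetition may be a copy of the first word, so that all other words occur once. If $q_k=m_k$, the mean Heaps curve of this text is exactly that of the Zipf text.

Can the fluctuations of one Heaps curve reveal which text we have, and with what error probabilities?

Several earlier results are close to this question. Derbazi, Gnedin and Marynych (2023) proved that the times of new words are asymptotically Poisson in short windows. Durieu and Wang (2016) showed that the Gaussian process with covariance $K$ is a proper summand of a time-changed Brownian motion, so the two models differ in long windows. Han and Niles-Weed (2024) and Liang and Han (2025) bounded the $\chi^2$-divergence between an unlabelled sample of independent points and its i.i.d. counterpart. Their upper and lower bounds are different determinants and do not give error exponents. To our knowledge, optimal error probabilities for the present problem have not been obtained.

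We find the whole curve of optimal exponents, among all tests based on the Heaps curve. It is the curve for two stationary Gaussian processes observed during the time $\log n$. This does not follow from the functional limit theorem. The errors are polynomially small, the number of scales grows, and we must show that the exact positions of the new words carry no further information at this order.

Section 2 gives the divergences between the two models. Section 3 treats known probabilities. Section 4 treats unknown parameters and Pitman–Yor texts. All proofs are in Section 5.

## 2 Divergence from independent innovations

Let $P$ be the law of the Zipf text and $Q$ the law of independent innovations. Write $P_n$ and $Q_n$ for the corresponding laws of $(\xi_1,\ldots,\xi_n)$. For two measures and $0<s<1$, put
$$\rho_s(\mu,\mu')=\int(d\mu)^{1-s}(d\mu')^s.$$

Define
$$b(\omega)=\frac{|\Gamma(1-\theta/2+i\omega)|^2}{\Gamma(1-\theta)},\qquad
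\psi(s)=\frac1{4\pi}\int_{\mathbb R}\Big[\log(1-sb(\omega))-s\log(1-b(\omega))\Big]d\omega.\tag{4}$$
We have $0<b(\omega)\le b(0)<1$, the last inequality by the log-convexity of $\Gamma$. The function $\psi$ is strictly concave on $[0,1]$ and vanishes at both ends. Put
$$\gamma=\psi'(0)=\frac1{4\pi}\int_{\mathbb R}\big[-\log(1-b(\omega))-b(\omega)\big]\,d\omega.$$

**Theorem 2.1** *Under (1) and (3), for every $0<s<1$,*
$$\rho_s(P_n,Q_n)=n^{-\psi(s)+o(1)}.$$

**Theorem 2.2** *Under (1) and (3), let $\ell_n=\log(dP_n/dQ_n)$. Then $\ell_n/\log n\to\gamma$ in $L^1(P)$.*

Taking $q_k=m_k$, we obtain the total amount of dependence between the new words.

**Corollary 2.1** *Under (1), the Shannon entropies satisfy*
$$\operatorname{Ent}(R_1,\ldots,R_n)=\sum_{k\le n}\operatorname{Ent}(\xi_k)-(\gamma+o(1))\log n.$$

**Example 2.1** By Plancherel's formula, $(2\pi)^{-1}\int b^2=(1-\theta)^2\,\mathrm B(2-\theta,2-\theta)$. Hence
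$$\gamma\le\frac{(1-\theta)^2\,\mathrm B(2-\theta,2-\theta)}2\cdot\frac{-\log(1-b(0))-b(0)}{b(0)^2}.$$
This gives $\gamma<0.071$ for $\theta=1/2$ and $\gamma<0.017$ for $\theta=3/4$.

## 3 Test for known probabilities

By a test we mean a possibly randomized decision based on $(R_1,\ldots,R_n)$. It accepts or rejects the Zipf text. Put
$$e_0(s)=\psi(s)-s\psi'(s),\qquad e_1(s)=\psi(s)+(1-s)\psi'(s).\tag{5}$$
As $s$ runs over $(0,1)$, the function $e_0$ increases strictly from $0$, and $e_1$ decreases strictly from $\gamma$ to $0$.

**Theorem 3.1** *Assume (1) and (3), and let $0<s<1$.*

*(a) There are tests with $P(\text{reject})\le n^{-e_0(s)+o(1)}$ and $Q(\text{accept})\le n^{-e_1(s)+o(1)}$.*

*(b) All tests with $P(\text{reject})\le n^{-e_0(s)+o(1)}$ have $Q(\text{accept})\ge n^{-e_1(s)+o(1)}$.*

*(c) All tests with $\limsup P(\text{reject})<1$ have $Q(\text{accept})\ge n^{-\gamma+o(1)}$. This bound is attained with $P(\text{reject})\to0$.*

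**Corollary 3.1** *The least possible sum of the two error probabilities is $n^{-\max\psi+o(1)}$.*

Thus the Heaps curve separates the models, but very slowly. For $\theta=3/4$, the quantity $n^{-\gamma}$ exceeds $1/2$ for all $n\le10^{17}$. This only illustrates the size of the exponent, since we do not quantify the $o(1)$ terms.

## 4 Test for unknown parameters

We use the estimator and the empirical bridge of Chebunin and Kovalevskii (2017), without interpolation:
$$\widehat\theta=\log_2\frac{R_n}{R_{[n/2]}},\qquad\widehat Z_n(t)=\frac{R_{[nt]}-t^{\widehat\theta}R_n}{\sqrt{R_n}}.$$

Their test rejects when $\int_0^1\widehat Z_n^2$ exceeds a positive critical value. Under (2) it is not consistent against (3). Indeed, the invariance principle for independent indicators and the delta method show that under $Q$ the process $\widehat Z_n$ has a centered Gaussian limit. That limit charges every ball around zero.

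We look at the same bridge in logarithmic time. Put $T=\log n$. Let $\chi$ vanish outside $[\sqrt T,T-\sqrt T]$, equal $1$ on $[2\sqrt T,T-2\sqrt T]$, and be linear on the two remaining intervals. Define
$$\widehat y(u)=\chi(u)\,(e^u/n)^{-\widehat\theta/2}\,\widehat Z_n(e^u/n),\qquad
w_\theta(\omega)=\frac{\omega^2+\theta^2/4}{\theta}\cdot\frac{b(\omega)}{1-b(\omega)},$$
$$\widehat U_n=\frac1{4\pi}\int_{\mathbb R}w_{\widehat\theta}(\omega)\Big|\int_0^T\widehat y(u)e^{i\omega u}du\Big|^2d\omega,\qquad
\tau_\theta(s)=\frac1{4\pi}\int_{\mathbb R}\frac{b(\omega)}{1-sb(\omega)}\,d\omega.$$
This is a statistic of Whittle's (1953) type. The taper $\chi$ removes boundary eigenvalues of the kind studied by Bercu, Gamboa and Rouault (1997).

Fix $0<s<1$. Our test rejects if
$$\widehat U_n\ge\tau_{\widehat\theta}(s)\log n.$$
It also rejects in the degenerate cases $\widehat\theta\notin(0,1)$ and $R_{[\exp T^{1/4}]}\le T^2$.

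**Theorem 4.1** *Under (1), (2) and (3), this test satisfies*
$$P(\text{reject})\le n^{-e_0(s)+o(1)},\qquad Q(\text{accept})\le n^{-e_1(s)+o(1)}.$$

By Theorem 3.1, not knowing the parameters costs nothing in the exponents.

Now consider the Pitman–Yor text with parameters $\theta$ and $\alpha>-\theta$. Its law $\widetilde Q$ satisfies
$$\widetilde Q(\xi_{k+1}=1\mid\xi_1,\ldots,\xi_k)=\frac{\alpha+\theta R_k}{\alpha+k}.\tag{6}$$
Its words are drawn independently from a random dictionary (Pitman and Yor, 1997; Pitman, 2006). This dictionary obeys (1) with a random $c$ and with relative fluctuations of order $i^{-1/2}$. So it lies at the boundary of the assumption of Chebunin and Kovalevskii (2017).

**Theorem 4.2** *The test of Theorem 4.1 satisfies $\widetilde Q(\text{accept})\le n^{-e_1(s)+o(1)}$.*

*Conversely, let a sequence of tests have $P(\text{reject})\le n^{-e_0(s)+o(1)}$ for each $(p_i)$ satisfying (1) and (2) with the given $\theta$. Then $\widetilde Q(\text{accept})\ge n^{-e_1(s)+o(1)}$. If we only require $\limsup P(\text{reject})<1$ for each such $(p_i)$, then $\widetilde Q(\text{accept})\ge n^{-\gamma+o(1)}$.*

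## 5 Proofs

The sign $\lesssim$ hides constants that depend only on the models and on the order of a moment. An event is *negligible* if its probability is $O(n^{-a})$ for every $a$.

On measures of mass at most one, $\rho_s$ is increasing and subadditive in each argument, and uniformly continuous in total variation. By Hölder's inequality, it does not decrease when a common Markov kernel is applied, in particular when we pass to marginals.

It follows from (1) (Karlin, 1967) that for $r\ge1$
$$\sum_ip_i^re^{-p_ix}\sim\theta c^\theta\Gamma(r-\theta)\,x^{\theta-r},\qquad x\to\infty.\tag{7}$$
Also $0\le e^{-pk}-(1-p)^k\le kp^2e^{-pk}$. Hence $m_k\sim\theta Ck^{\theta-1}$ and $m_k-m_{k+1}=O(k^{\theta-2})$.

The indicators that given words are absent from a sample are negatively associated (Joag-Dev and Proschan, 1983). Centered negatively associated variables satisfy Rosenthal's inequality (Shao, 2000): for $r\ge2$,
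$$\mathbf E\Big|\sum\eta_i\Big|^r\lesssim\Big(\sum\mathbf E\eta_i^2\Big)^{r/2}+\sum\mathbf E|\eta_i|^r.\tag{8}$$

Write $\mathcal F$ for the Fourier transform, and put
$$\beta(u)=(1-\theta)(2\cosh\tfrac u2)^{\theta-2},\qquad k_P(u)=(2\cosh\tfrac u2)^\theta-e^{\theta|u|/2},\qquad k_Q(u)=e^{-\theta|u|/2}.$$
The beta integral gives $\mathcal F\beta=b$. Next, $\mathcal Fk_Q=g$, where $g(\omega)=\theta/(\omega^2+\theta^2/4)$. Finally, $(\theta^2/4-d^2/du^2)k_P=\theta(\delta_0-\beta)$, so $\mathcal Fk_P=g(1-b)$. Note that $w=w_\theta=b/(g(1-b))$.

The first lemma is a version of Kac's (1954) theorem.

**Lemma 5.1** *Let $A_T$ be a product of a fixed number of integral operators on $L^2[0,T]$. Suppose that their kernels satisfy $|k_T^{(j)}(u,v)|\lesssim(1+|u-v|)^{-2}$ and*
$$k_T^{(j)}(xT+u,xT+v)\to k^{(j)}(u-v),\qquad 0<x<1.$$
*Let the $k^{(j)}$ be continuous, and let $f=\prod_j\mathcal Fk^{(j)}$ be integrable, with values in $[0,a]$. Suppose that $A_T$ is of trace class, with eigenvalues in $[0,a+o(1)]$, and has a continuous kernel if there is only one factor. Then, for $l\ge1$ and $z>-1/a$,*
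$$\frac{\operatorname{tr}A_T^l}T\to\frac1{2\pi}\int f^l,\qquad\frac{\log\det(I+zA_T)}T\to\frac1{2\pi}\int\log(1+zf).$$

*Proof.* Write the trace as a cyclic integral. Denote the first variable by $xT$ and measure the others from it. Dominated convergence gives the value at zero of the convolution of the limiting kernels, which is the first limit. For the second, approximate $\lambda^{-1}\log(1+z\lambda)$ uniformly by polynomials. ∎

Let $W$ be the convolution operator with symbol $w$. Put
$$y(u)=\chi(u)\frac{R_{[e^u]}-\mathbf E_PR_{[e^u]}}{\sqrt{Ce^{\theta u}}},\qquad U_n=\tfrac12\langle y,Wy\rangle,\qquad\kappa=-\frac1{4\pi}\int\log(1-b).$$
Observe that $\tau_\theta(s)=\kappa-\psi'(s)$.

**Lemma 5.2** *Under (1) and (3), for $0<s<1$ and $x\ge0$,*
$$P(U_n\ge xT)\le n^{-\psi(s)-s(x-\kappa)+o(1)},\qquad Q(U_n\le xT)\le n^{-\psi(s)+(1-s)(x-\kappa)+o(1)}.$$

*Proof. Step 1: independent summands.* Let $\Pi$ be an independent unit Poisson process. Under $P$, the variable $R(t)=R_{\Pi(t)}$ counts independent exponential times, with rates $p_i$, that fall in $[0,t]$.

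Put $\delta=(1-\theta)/8$. Apply (7), Bernstein's inequality and a union bound over integers. Outside a negligible event, uniformly in $e^{\sqrt T/2}\le t\le n^2$,
$$\begin{gathered}|\Pi(t)-t|\le t^{1/2+\delta},\qquad|R(t)-\mathbf ER(t)|\le Tt^{\theta/2},\\
R(t+t^{1/2+2\delta})-R(t-t^{1/2+2\delta})=o(t^{\theta/2}).\end{gathered}\tag{9}$$
Consequently $R_{[t]}-R(t)=o(t^{\theta/2})$ for $e^{\sqrt T}\le t\le n$. Moreover, $\mathbf ER(t)-\mathbf ER_{[t]}=O(1)$.

Under $Q$, condition (3) gives $\mathbf E_QR_k-\mathbf E_PR_k=o(k^{\theta/2})$, and Bernstein's inequality applies directly. So under either law, outside a negligible event,
$$|R_{[e^u]}-\mathbf E_PR_{[e^u]}|\lesssim Te^{\theta u/2},\qquad\sqrt T\le u\le T.\tag{10}$$

Define $y^\circ$ by replacing the numerator of $y$ with $R(e^u)-\mathbf ER(e^u)$ under $P$, and with $R_{[e^u]}-\mathbf E_QR_{[e^u]}$ under $Q$. Put $U^\circ=\frac12\langle y^\circ,Wy^\circ\rangle$. Outside a negligible event we have $\sup|y-y^\circ|=o(1)$, and hence $|\sqrt{U_n}-\sqrt{U^\circ}|=o(\sqrt T)$. It suffices to prove the bounds for $U^\circ$.

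The vector $y^\circ$ is a sum of independent centered elements of $L^2[0,T]$, each of norm at most $e^{-\theta\sqrt T/4}$. Its covariance kernel is, uniformly in $u$ and $v$,
$$\Sigma(u,v)=(1+o(1))\,\chi(u)\chi(v)\,k(u-v),$$
with $k=k_P$ under $P$ and $k=k_Q$ under $Q$. Under $P$, this follows from (7) and the identity
$$\operatorname{Cov}(R(t),R(t'))=\int_{\max(t,t')}^{t+t'}\sum_ip_ie^{-p_ix}\,dx.$$

*Step 2: determinants.* The function $\sqrt w$ is a Schwartz function, and $\chi$ has Lipschitz constant $T^{-1/2}$. So the commutator of $W^{1/2}$ and $\chi$ has norm $O(T^{-1/2})$. Therefore
$$\|W^{1/2}\Sigma W^{1/2}\|\le\sup(w\,\mathcal Fk)+o(1).$$
Lemma 5.1 applies to $W\Sigma$, with $f=b$ under $P$ and $f=b/(1-b)$ under $Q$.

Let $G$ be an independent centered stationary Gaussian process on $[0,T]$ with covariance $W$. Put $\Omega=\{\|G\|_2\le T^2\}$. Its complement is negligible by Gaussian concentration. On $\Omega$, Taylor expansion of each summand gives, for complex $|z|\le1$,
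$$\mathbf E\big[e^{z\langle y^\circ,G\rangle}\mid G\big]=\exp\Big(\tfrac{z^2}2\langle G,\Sigma G\rangle+O(T^6e^{-\theta\sqrt T/4})\Big).$$
Taking $z=i\sqrt{1-s}$, we get
$$\mathbf E_Qe^{-(1-s)U^\circ}\le2\det(I+(1-s)W\Sigma)^{-1/2}+\mathbf P(\Omega^c).$$

For the other bound, fix $y^\circ$ with $U^\circ\le T^2$. Tilting by $e^{\sqrt s\langle y^\circ,G\rangle}$ shifts $G$ by $\sqrt s\,Wy^\circ$, which has norm $O(T)$. Hence
$$\mathbf E_G\big[e^{\sqrt s\langle y^\circ,G\rangle};\Omega\big]\ge\tfrac12e^{sU^\circ}.$$
Since $\Omega$ is symmetric, the left side does not decrease when $y^\circ$ is multiplied by a number greater than one. So it is at least $\frac12e^{s\min(U^\circ,T^2)}$ for every $y^\circ$. Taking $z=\sqrt s$, we get
$$\mathbf E_Pe^{s\min(U^\circ,T^2)}\le3\det(I-sW\Sigma)^{-1/2}.$$
Lemma 5.1 and Markov's inequality finish the proof. ∎

We turn to the lower bounds. They are obtained by cutting the text into blocks $(t,Lt]$ and controlling the set $S_t$ of words absent from the first $t$ places. This set is a Markov chain. For a value $S$ of $S_t$, put
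$$d_S(k)=\sum_{i\in S}p_i(1-p_i)^{k-t}-m_{k+1},\qquad k\ge t,$$
$$\|S\|_t=t^{-\theta/4}\sum_{k\ge t}k^{1-\theta/4}\,|d_S(k)-d_S(k+1)|.$$
Since $d_S(k)\to0$ as $k\to\infty$,
$$|d_S(k)|\le\|S\|_t\,t^{\theta/4}k^{\theta/4-1}.\tag{11}$$

**Lemma 5.3** *Put $Y_j=\|S_{2^j}\|_{2^j}$. Then $Y_{j+1}\le2^{-\theta/4}Y_j+\zeta_j$, where $\zeta_j\ge0$ and $\mathbf E[\zeta_j^r\mid S_{2^j}]\le c_r^r$ for every $r\ge2$, with constants $c_r$ not depending on $j$. Moreover, $\sup_j\mathbf EY_j^2<\infty$.*

*Proof.* Let $t=2^j$ and $k\ge2t$. When $S_t$ is replaced by $S_{2t}$, the difference $d(k)-d(k+1)$ changes by
$$\eta_k=\sum_{i\in S_t}\big(\mathbf 1\{i\in S_{2t}\}-(1-p_i)^t\big)\,p_i^2(1-p_i)^{k-2t}.$$
Given $S_t$, the summands are centered and negatively associated. By (7), the sum of their absolute moments of order $r\ge2$ is at most
$$t\sum_ip_i^{2r+1}e^{-p_ik/2}\lesssim tk^{\theta-2r-1}\le t^\theta k^{-2r}.$$
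By (8), the conditional $L^r$ norm of $\eta_k$ is $\lesssim t^{\theta/2}k^{-2}$. Take $\zeta_j=(2t)^{-\theta/4}\sum_{k\ge2t}k^{1-\theta/4}|\eta_k|$ and use Minkowski's inequality.

For $t=1$ we have $|d(k)-d(k+1)|\lesssim k^{-2}$, so $Y_0$ is bounded. The last assertion follows by iteration. ∎

Fix $H\ge1$. Call $S$ *good at time $t$* if $\|S\|_t\le H$ and $p_i\le t^{-1/2}$ for all $i\in S$. Whatever the past up to time $t/2$, the second condition fails for $S_t$ with probability at most $\sqrt t\,e^{-\sqrt t/2}$.

For a good $S$, put $m_S(x)=\sum_{i\in S}p_ie^{-p_ix}$. By (11), $\sum_{i\in S}p_i=O(t^{\theta-1})$, so $\sum_{i\in S}p_i^2=O(t^{\theta-3/2})=o(t^{\theta/2-1})$. Also $|e^{-px}-(1-p)^{[x]}|\le2p$. Therefore, uniformly in $x\ge0$,
$$|m_S(x)-m_{t+[x]+1}|\le Ht^{\theta/4}(t+[x])^{\theta/4-1}+o(t^{\theta/2-1}).\tag{12}$$

For an integer $L\ge2$, let $B_L$ be the operator on $L^2[0,L]$ with kernel
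$$(1-\theta)(1+u+v)^{\theta-2}\big((1+u)(1+v)\big)^{(1-\theta)/2}.$$
It is nonnegative, since $(1+u+v)^{\theta-2}$ is a mixture of the kernels $e^{-x(u+v)}$. We have
$$(1-\theta)\int_0^\infty(1+u+v)^{\theta-2}v^{-\theta/2}dv=b(0)(1+u)^{\theta/2-1}.$$
So Schur's test with the function $(1+u)^{-1/2}$ gives $\|B_L\|\le b(0)$.

In the variable $\log(1+u)$, the kernel becomes $\beta(u-v)\big(1-(e^u+e^v)^{-1}\big)^{\theta-2}$. Put
$$\Psi_L(s)=\tfrac12\log\det(I-sB_L)-\tfrac s2\log\det(I-B_L).$$
This function is concave, and Lemma 5.1 gives, as $L\to\infty$,
$$\Psi_L(s)\sim\psi(s)\log L,\qquad\Psi_L'(0)\sim\gamma\log L.\tag{13}$$

**Lemma 5.4** *Let $S=S(t)$ be good at time $t$. Take independent exponential variables with rates $x_i=tp_i$, $i\in S$. Let $\mathsf P_t$ be the law of the unlabelled set of those that fall in $[0,L]$. Let $\mathsf Q_t$ be the Poisson law with the same intensity $\lambda_t(u)=t\,m_S(tu)$. Then, as $t\to\infty$,*
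$$\rho_s(\mathsf P_t,\mathsf Q_t)\to e^{-\Psi_L(s)}.$$

The complex Gaussian representation used below is adapted from Han and Niles-Weed (2024). The limiting determinant (14) appears for permanents in McCullagh (2014) and Liang and Han (2025). Identifying a likelihood ratio by its second moment is a standard device; see Janson (1995).

*Proof.* By (12), $t^{-\theta}\lambda_t(u)\to\theta C(1+u)^{\theta-1}$ uniformly in $u\ge0$. We may assume that $S$ is finite. Indeed, deleting words with total rate $\sum x_i=o(1)$ preserves this convergence and changes both laws by $o(1)$ in total variation.

The function $t^{-\theta}\lambda_t$ is the Laplace transform of the measure $\mu_t=t^{-\theta}\sum_ix_i\delta_{x_i}$. Thus $\mu_t$ converges weakly to a finite measure without atoms.

Put $f_i(u)=x_ie^{-x_iu}$ and $\phi_i=f_i/\sqrt{\lambda_t}\in L^2[0,L]$. The map $x\mapsto x\,e^{-x\cdot}\otimes e^{-x\cdot}$ is bounded and continuous in the trace norm. Integrating it against $\mu_t$, we obtain
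$$\sum_i\phi_i\otimes\phi_i\to B_L\ \text{ in trace norm},\qquad\max_i\|\phi_i\|^2=O\big(\max_i\mu_t\{x_i\}\big)\to0.$$
The matrix $A=(\langle\phi_i,\phi_j\rangle)$ has the same nonzero eigenvalues as $\sum\phi_i\otimes\phi_i$.

Let $\mathcal L_t=d\mathsf P_t/d\mathsf Q_t$, $\pi_i=\int_0^Lf_i$ and $\Lambda=\sum\pi_i$. The Janossy density of $\mathsf P_t$ at $(u_1,\ldots,u_l)$ is
$$\sum_{|I|=l}\ \prod_{i\notin I}(1-\pi_i)\ \operatorname{per}\big(f_i(u_j)\big)_{i\in I,\,j\le l},$$
and that of $\mathsf Q_t$ is $e^{-\Lambda}\prod_j\lambda_t(u_j)$. Let $(z_i)$ be a circular complex Gaussian vector with covariance $A$. By Wick's formula,
$$\mathbf E_{\mathsf Q_t}\mathcal L_t^2=e^\Lambda\sum_{|I|=|I'|}\prod_{i\notin I}(1-\pi_i)\prod_{i\notin I'}(1-\pi_i)\operatorname{per}A_{I,I'}
=e^\Lambda\,\mathbf E\Big|\prod_i(1-\pi_i+z_i)\Big|^2.$$
Now $A\mathbf 1=(\pi_i)$ and $\mathbf 1^{\mathsf T}A\mathbf 1=\Lambda$. A Gaussian shift therefore gives
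$$\mathbf E_{\mathsf Q_t}\mathcal L_t^2=\mathbf E\prod_i|1+z_i|^2e^{-2\operatorname{Re}z_i}.$$

This product and $\exp(-\operatorname{Re}\sum z_i^2)$ are both at most $\exp\sum|z_i|^2$. The latter is uniformly integrable, since
$$\mathbf E\exp\Big((1+\varepsilon)\sum|z_i|^2\Big)=\det(I-(1+\varepsilon)A)^{-1}$$
is bounded when $(1+\varepsilon)b(0)<1$. Also $\mathbf E\sum|z_i|^3\to0$, so the ratio of the two quantities tends to one in probability. Since $\mathbf E\exp(-\operatorname{Re}\sum z_i^2)=\det(I-A^2)^{-1/2}$, we conclude that
$$\mathbf E_{\mathsf Q_t}\mathcal L_t^2\to\det(I-B_L^2)^{-1/2}.\tag{14}$$

Let $b_r$ be the positive eigenvalues of $B_L$ and $\varphi_r$ its orthonormal eigenfunctions, which are continuous. Let $\eta_r$ be the centered sum of $\varphi_r/\sqrt{\lambda_t}$ over the points. Its summands are $O(t^{-\theta/2})$. By the central limit theorem, the finite-dimensional laws of $\eta=(\eta_r)$ converge under $\mathsf Q_t$ to those of $\mathsf Q=\bigotimes N(0,1)$. Under $\mathsf P_t$ they converge to those of $\mathsf P=\bigotimes N(0,1-b_r)$.

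The density $\mathcal L=d\mathsf P/d\mathsf Q$ has second moment $\prod(1-b_r^2)^{-1/2}$, which is the limit in (14). So, for every bounded continuous function $F$ of finitely many coordinates,
$$\mathbf E_{\mathsf Q_t}(\mathcal L_t-F(\eta))^2=\mathbf E_{\mathsf Q_t}\mathcal L_t^2-2\mathbf E_{\mathsf P_t}F+\mathbf E_{\mathsf Q_t}F^2\to\mathbf E_{\mathsf Q}(\mathcal L-F)^2.$$
The right side can be made arbitrarily small. Hence $\mathcal L_t$ converges in law to $\mathcal L$, and
$$\mathbf E_{\mathsf Q_t}\mathcal L_t^{1-s}\to\mathbf E_{\mathsf Q}\mathcal L^{1-s}=\prod_r(1-b_r)^{s/2}(1-sb_r)^{-1/2}=e^{-\Psi_L(s)}.\qquad∎$$

Let $P^S$ denote the law of the continuation of the text given $S_t=S$. Write $P^S_{t,L}$ and $Q_{t,L}$ for the laws of $(\xi_{t+1},\ldots,\xi_{Lt})$ under $P^S$ and $Q$.

**Lemma 5.5** *There is a constant $c_0$, depending only on the models, such that for $0<s<s'<1$*
$$\liminf_{t\to\infty}\ \inf_{S\text{ good}}\ \log\rho_s(P^S_{t,L},Q_{t,L})\ge-\frac{1-s}{1-s'}\,\Psi_L(s')-c_0H^2\frac{ss'}{s'-s}.$$

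*Proof.* Take any sequence of good sets, and apply the following Markov kernel to $\mathsf P_t$ and $\mathsf Q_t$. Stretch $[0,L]$ to $[0,Lt]$ and mark the points by $1$. Add an independent Poisson process with intensity $1-m_S(x)$, marked by $0$. Read the marks of the first $(L-1)t$ points, completing the sequence by zeros if necessary.

Consider the Poissonized continuation of the text, and let $E_i$ be the first arrival time of word $i\in S$. Given these times, the repetitions form a Poisson process with intensity $1-M(x)$, where $M(x)=\sum_{i\in S}p_i\mathbf 1\{E_i>x\}$. We have $\mathbf EM=m_S$ and
$$\mathbf E\int_0^\infty\big(\sqrt{1-M}-\sqrt{1-m_S}\big)^2dx\le2\int_0^\infty\sum_{i\in S}p_i^2e^{-p_ix}dx=2\sum_{i\in S}p_i\to0.$$
The integral on the left bounds the squared Hellinger distance between the two Poisson laws. So the image of $\mathsf P_t$ is within $o(1)$ of $P^S_{t,L}$ in total variation.

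Under $\mathsf Q_t$, the merged points $\Gamma_1<\Gamma_2<\cdots$ form a unit Poisson process. Given them, the marks are independent, with probabilities $\widetilde q_{t+l}=m_S(\Gamma_l)$. With probability tending to one, $|\Gamma_l-l|\le t^{1/2+\delta}$ for all $l\le(L-1)t$. On this event, (3), (7) and (12) give, for large $t$,
$$|\widetilde q_k-q_k|\le2Ht^{\theta/4}k^{\theta/4-1},\qquad t<k\le Lt.$$
It follows that $\max|\widetilde q_k/q_k-1|\to0$ and
$$\sum_k\frac{(\widetilde q_k-q_k)^2}{q_k(1-q_k)}\lesssim H^2,$$
with a constant that does not depend on $L$.

Thus the image of $\mathsf Q_t$ is within $o(1)$ of a mixture $\overline Q$ of Bernoulli products with these properties. For fixed $r>1$ and large $t$, Taylor expansion and convexity give
$$\sum\overline Q^{\,r}Q_{t,L}^{1-r}\le\exp\big(c_0r(r-1)H^2\big).$$
Take $a=(1-s')/(1-s)$ and $r=s'/(1-a)$. By Hölder's inequality,
$$\rho_{s'}(P^S_{t,L},\overline Q)\le\rho_s(P^S_{t,L},Q_{t,L})^a\,\exp\big(c_0(1-a)r(r-1)H^2\big).$$
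By Lemma 5.4, the left side is at least $e^{-\Psi_L(s')}-o(1)$. It remains to note that $(1-a)r(r-1)/a=ss'(1-s)/(s'-s)$. ∎

Put $\nu=\theta/(1+\theta)$, so that $\theta/2<\nu<\min(\theta,1/2)$. The following event is included for use in Theorem 4.2:
$$\mathcal B_n(h)=\Big\{\Big|R_k-\sum_{l\le k}q_l\Big|\le hk^\nu\ \text{ for all }k\le n\Big\}.$$

**Lemma 5.6** *For $0<s<1$ and $\varepsilon>0$ there is $h$ such that, for all large $n$,*
$$\sum_{\xi\in\mathcal B_n(h)}P_n(\xi)^{1-s}Q_n(\xi)^s\ge n^{-\psi(s)-\varepsilon}.$$

*Proof.* Let $\mathcal A_j$ be the event that $|\sum_{2^j<l\le k}(\xi_l-q_l)|\le2^{j\nu}$ for all $k\in(2^j,2^{j+1}]$. By Kolmogorov's inequality, $Q(\mathcal A_j)\to1$. Let $Q'_{j,j'}$ be the $Q$-law of the block $(2^j,2^{j'}]$, restricted to $\mathcal A_j\cap\cdots\cap\mathcal A_{j'-1}$. It is a product over dyadic blocks. In each $\rho_s$ below, $P^S$ is restricted to the same block as the second argument.

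*Choice of constants.* Fix a small $\eta>0$. Choose $r\ge2$ with $r\theta\eta(1-s)/8>\psi(s)+\eta$. Then choose $H\ge\max(1,2\sup_j\mathbf EY_j)$ such that
$$2^{-\theta/4}x+c_r\le2^{-\theta/8}x\qquad\text{for }x\ge H.$$
For an integer $N$, put $N'=[\eta N]$ and $\varrho=2^{-N(\psi(s)+\eta)}$. Apply Lemma 5.5 with $s'$ close to $s$ and $L=2^N$, and use (13). For every large $N$ there is $j_0$ such that
$$\rho_s(P^S,Q'_{j,j+N})\ge\varrho\qquad\text{for }j\ge j_0\text{ and }S\text{ good at time }2^j.\tag{15}$$

*Return to a good set.* Start from such an $S$, and put $I_j=[j+N-N',j+N]$. By Lemma 5.3, the $r$th moment of $Y_{j+N-N'}$ is at most $H^r$. Each further step from a state with $Y>H$ multiplies the $r$th moment by at most $2^{-r\theta/8}$. Hence
$$P^S(Y_{j'}>H\text{ for all }j'\in I_j)\le2^{-r\theta N'/8}.$$
So the probability that no $S_{2^{j'}}$, $j'\in I_j$, is good is at most $2^{-r\theta N'/8}+o(1)$ as $j\to\infty$. For large $N$ and $j_0$, this is at most $(\varrho/2)^{1/(1-s)}$.

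By subadditivity and passage to marginals, there is $j'\in I_j$, depending on $S$, such that
$$\rho_s\big(P^S(\,\cdot\,;\,S_{2^{j'}}\text{ is good}),\,Q'_{j,j'}\big)\ge\frac\varrho{2N'+2}.\tag{16}$$

*Concatenation.* Take $J$ with $2^{J-1}<n\le2^J$. Let $v_j$ be the infimum of $\rho_s(P^S,Q'_{j,J})$ over the sets that are good at time $2^j$. Let $j+N\le J$, and split a path at time $2^{j'}$ into $\xi'$ and $\xi''$. Then
$$P^S(\xi',\xi'')\ge\sum_{S'\text{ good}}P^S(\xi';S_{2^{j'}}=S')\,P^{S'}(\xi'').$$
The concavity of $x^{1-s}$, the product form of $Q'$ and (16) give
$$v_j\ge\frac\varrho{2N'+2}\,\min_{j'\in I_j}v_{j'}.$$
For $J-N<j\le J$, passing to marginals in (15) gives $v_j\ge\varrho$. Therefore
$$v_{j_0}\ge\Big(\frac\varrho{2N'+2}\Big)^{1+J/(N-N')}\ge n^{-\psi(s)-\varepsilon/2}$$
for large $n$, provided that $\eta$ is small and $N$ is large.

The set $S_{2^{j_0}}$ is good with positive probability. By the same concavity argument, the first $2^{j_0}$ places cost only a constant factor. Finally, $\bigcap_{j_0\le j<J}\mathcal A_j\subset\mathcal B_n(h)$ for some $h$ that does not depend on $n$. Pass to the first $n$ coordinates. ∎

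*Proof of Theorem 2.1*

The lower bound is contained in Lemma 5.6. For the upper bound, use Hölder's inequality and Lemma 5.2. The event $\{x\le U_n/T<x+\varepsilon\}$ contributes at most $n^{-\psi(s)+\varepsilon+o(1)}$ to $\rho_s$. For large $x$, the event $\{U_n\ge xT\}$ contributes at most $P(U_n\ge xT)^{1-s}\le n^{-\psi(s)}$. Finitely many such events cover the space. ∎

*Proof of Theorem 2.2*

We have $P(\ell_n\le xT)\le n^{sx}\rho_s(P_n,Q_n)$. Taking $s$ small, we see that this tends to zero for every $x<\gamma$. Also $\mathbf E\ell_n^-\le\mathbf Ee^{-\ell_n}=1$. So it suffices to prove that $\mathbf E\ell_n\le(\gamma+o(1))T$.

The divergence $\mathbf E\ell_n$ increases with $n$. Let $\ell^{(t)}=\log(dP^{S_t}_{t,L}/dQ_{t,L})$, evaluated on the block $(t,Lt]$. The chain rule and convexity give
$$\mathbf E\ell_{L^J}\le\sum_{j<J}\mathbf E\ell^{(L^j)}.$$

We first bound the second moment of $\ell^{(t)}$. Let $\widehat q_k$ be the probability of $\xi_k=1$ given $S_t,\xi_{t+1},\ldots,\xi_{k-1}$. Put
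$$\Delta_k=\frac{(\widehat q_k-q_k)^2}{q_k(1-q_k)}.$$
The $k$th increment of $\ell^{(t)}$ has conditional mean in $[0,\Delta_k]$. Its conditional second moment is at most $\Delta_k$, because $x\log^2x\le(x-1)^2$.

Now $\widehat q_k$ is a conditional expectation of $\sum_{i\in S_{k-1}}p_i$. By (3), (7) and (8), $\|\widehat q_k-q_k\|_4\lesssim k^{\theta/2-1}$, so $\|\Delta_k\|_2\lesssim1/k$. Separating the martingale part, we obtain, uniformly in $t$,
$$\|\ell^{(t)}\|_2\le\sum_k\|\Delta_k\|_2+\Big(\sum_k\mathbf E\Delta_k\Big)^{1/2}\lesssim\log L.$$

For $0<s\le1/2$ and all real $x$, we have $e^{-sx}-1+sx\lesssim s^2(x^2+e^{-x})$. Therefore
$$\mathbf E[\ell^{(t)}\mid S_t]\le-\frac1s\log\rho_s(P^{S_t}_{t,L},Q_{t,L})+O(s)\big(1+\mathbf E[(\ell^{(t)})^2\mid S_t]\big).$$
Take $L$ to be a power of two, $s=\varepsilon/\log L$ and $s'=(1+\varepsilon)s$. On good sets, apply Lemma 5.5 and the inequality $\Psi_L(s')\le s'\Psi_L'(0)$. The other sets have probability $O(H^{-2})+o(1)$ by Lemma 5.3, and on them we use the Cauchy–Schwarz inequality. This gives
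$$\limsup_{j\to\infty}\mathbf E\ell^{(L^j)}\le\frac{1+\varepsilon}{1-s'}\,\Psi_L'(0)+O\Big(\frac{H^2}\varepsilon+\varepsilon\log L+\frac{\log L}H\Big).$$
Divide by $\log L$ and let $L\to\infty$, using (13). Then let $H\to\infty$ and $\varepsilon\to0$. ∎

*Proof of Theorem 3.1*

Part (a) is Lemma 5.2 with $x=\tau_\theta(s)=\kappa-\psi'(s)$.

For (b) and (c) we prove slightly more. Let $e=e_1(s)$ in case (b) and $e=\gamma$ in case (c). We claim that for every $\varepsilon>0$ there is $h$ with
$$Q(\text{accept},\,\mathcal B_n(h))\ge n^{-e-\varepsilon}\qquad\text{for all large }n.\tag{17}$$

For (b) we use the classical tilting argument (Chernoff, 1952; Hoeffding, 1965). Fix $\eta>0$ and put $\mathcal C=\{|\ell_n/T-\psi'(s)|\le\eta\}$. Apply Markov's inequality and Theorem 2.1 at the points $s\pm a$. The complement of $\mathcal C$ then contributes at most $n^{-\psi(s)-a\eta+O(a^2)+o(1)}$ to $\rho_s$.

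Take $a$ small. By Lemma 5.6, for a suitable $h$ the event $\mathcal C\cap\mathcal B_n(h)$ contributes at least $n^{-\psi(s)-\eta}$. On $\mathcal C$,
$$P_n^{1-s}Q_n^s\le n^\eta\min\big(n^{-s\psi'(s)}P_n,\ n^{(1-s)\psi'(s)}Q_n\big).$$
Hence, for large $n$, every test satisfies
$$n^{e_0(s)}P(\text{reject})+n^{e_1(s)}Q(\text{accept},\,\mathcal B_n(h))\ge n^{-2\eta}.\tag{18}$$
Apply (18) at a point slightly smaller than $s$, with small $\eta$. Since $e_0$ is strictly increasing and $e_1$ is continuous, (17) follows.

For (c), inequality (8) gives $\|R_k-\mathbf ER_k\|_r\lesssim k^{\theta/2}$ for every $r\ge2$. So $\inf_nP(\mathcal B_n(h))\to1$ as $h\to\infty$. Moreover,
$$Q(\text{accept},\,\mathcal B_n(h))\ge n^{-\gamma-\varepsilon/2}\,P\big(\text{accept},\ \mathcal B_n(h),\ \ell_n\le(\gamma+\varepsilon/2)T\big).$$
By Theorem 2.2, the last probability stays away from zero when $h$ is large. This proves (17).

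The bound in (c) is attained by rejecting when $\ell_n\le(\gamma-\varepsilon_n)T$, with $\varepsilon_n\to0$ slowly enough. Corollary 3.1 follows from (a) and (18) at the point where $\psi'(s)=0$. ∎

*Proof of Theorem 4.1*

We work outside a negligible event, under either law. By (2) and (10), $\widehat\theta-\theta=O(Tn^{-\theta/2})$ and
$$\widehat\Phi(u):=R_n(e^u/n)^{\widehat\theta}=Ce^{\theta u}\big(1+O(T^2n^{-\theta/2})\big),\qquad0\le u\le T.$$
We have $\widehat y=\chi\,(R_{[e^u]}-\widehat\Phi)/\widehat\Phi^{1/2}$, and $e^{\theta u/2}T^2n^{-\theta/2}\to0$ uniformly on the support of $\chi$. So (2) gives $\sup|\widehat y-y|=o(1)$.

Further, $\|y\|_2^2=O(T^3)$ and $\sup_\omega|w_{\widehat\theta}-w_\theta|=O(|\widehat\theta-\theta|)$. Thus
$$\big|\widehat U_n^{1/2}-U_n^{1/2}\big|=o(\sqrt T),\qquad\tau_{\widehat\theta}(s)=\tau_\theta(s)+o(1).$$
The event $R_k\le T^2$ for $k=[\exp T^{1/4}]$ is negligible under $P$. Indeed, $R_k\ge R(k/2)$ unless $\Pi(k/2)>k$, and $R(k/2)$ is a sum of independent indicators with mean of order $k^\theta$. Now apply Lemma 5.2 with $x$ close to $\tau_\theta(s)$. ∎

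*Proof of Theorem 4.2*

*The test.* We use the following representation (Pitman and Yor, 1997; Pitman, 2006). Let $(J_i)$ be a Poisson process on $(0,\infty)$ with intensity $\theta x^{-1-\theta}/\Gamma(1-\theta)$, and put $\Xi=\sum J_i$. Then $\mathbf Ee^{-\lambda\Xi}=e^{-\lambda^\theta}$. For $\alpha=0$, the text is drawn from the probabilities $J_i/\Xi$. For other $\alpha$, its law is obtained by a change of measure with density proportional to $\Xi^{-\alpha}$.

This density has a finite moment of some order greater than one, so negligible events stay negligible. It is $n^{o(1)}$ on the event $\{|\log\Xi|\le2T^{1/4}\}$. It is therefore enough to prove two facts for $\alpha=0$: acceptance outside this event is negligible, and acceptance inside it has probability at most $n^{-e_1(s)+o(1)}$.

Let word $i$ arrive at rate $J_i$. By the marking theorem, the first arrivals form a Poisson process $N(t)$ with mean $t^\theta$. Also $R_{\Pi(t)}=N(t/\Xi)$, where $\Pi$ is a unit Poisson process.

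The event $\log\Xi<-2T^{1/4}$ is negligible, because $\mathbf P(\Xi\le x)\le\exp(1-x^{-\theta})$. If $\log\Xi>2T^{1/4}$, then outside a negligible event $R_{[\exp T^{1/4}]}\le N(1)\le T^2$, and the test rejects.

Now let $|\log\Xi|\le2T^{1/4}$, and put $z(u)=e^{-\theta u/2}(N(e^u)-e^{\theta u})$. The bounds (9) hold with $N$ in place of $R$. The proof of Theorem 4.1, with $C=\Xi^{-\theta}$, shows that outside a negligible event $\widehat\theta-\theta=O(n^{-\theta/4})$ and
$$\sup_u|\widehat y(u)-\chi(u)z(u-\log\Xi)|=o(1).$$

Let $\sigma$ be the point of $T^{-2}\mathbb Z$ nearest to $\log\Xi$. The form $\langle\cdot,W\cdot\rangle$ is translation invariant, $\chi$ is Lipschitz, and $|z|\le T$ on the relevant interval. So replacing $\log\Xi$ by $\sigma$ changes the square root of the form by $o(1)$.

There are $O(T^3)$ possible values of $\sigma$. For each fixed value, $\chi(u)z(u-\sigma)$ is a compensated Poisson integral. Its jumps have norm at most $e^{-\theta\sqrt T/4}$, and its covariance is $\chi(u)\chi(v)k_Q(u-v)$. Step 2 of Lemma 5.2 applies to it, uniformly in $\sigma$. A union bound proves the first assertion.

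*The converse.* For each $C\in[1,2]$, choose a dictionary with $p_i=ci^{-1/\theta}$ for all large $i$, where $c^\theta\Gamma(1-\theta)=C$. Comparing the sum for $m_k$ with a beta integral gives $m_k=\theta Ck^{\theta-1}+O(1/k)$. In particular, (2) holds.

Put
$$a_k=\frac{\Gamma(k+\alpha+\theta)}{\Gamma(k+\alpha)},\qquad q_{k+1}=C(a_{k+1}-a_k)=\frac{\theta Ca_k}{k+\alpha}\quad(k\ge k_0).$$
Here $k_0$ is a large constant, and we set $q_k=1/2$ for $2\le k\le k_0$. Then (3) holds. Denote the corresponding law and event by $Q^C$ and $\mathcal B_n^C(h)$.

Put $x_k=R_k+\alpha/\theta$ and
$$F_k=\log\Gamma(x_k)-x_k\log(Ca_k)+Ca_k.$$
We claim that on $\mathcal B_n^C(h)$, uniformly in $n$ and $C$,
$$\log\big(\widetilde Q_n/Q_n^C\big)=F_n+O_h(1).\tag{19}$$

Let $D_k=x_k-Ca_k$ and $\epsilon_k=D_k/(Ca_k)$. Then $D_k=O_h(k^\nu)$ and $\epsilon_k\to0$. A bounded number of initial steps contributes $O_h(1)$ to both sides of (19).

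At a later step, write $\xi=\xi_{k+1}$ and $q=q_{k+1}$. By (6), the probability of a new word under $\widetilde Q$ is $q(1+\epsilon_k)$. Moreover, $q\epsilon_k=\theta D_k/(k+\alpha)$ and $\xi-q=D_{k+1}-D_k$. So the increment of the left side of (19) is
$$\xi\log(1+\epsilon_k)-q\epsilon_k+g_kD_k(D_{k+1}-D_k)+O_h(k^{2\nu-2}),\qquad g_k=\frac\theta{(k+\alpha)(1-q)}.$$
Direct subtraction gives
$$F_{k+1}-F_k=\xi\log(1+\epsilon_k)-q\epsilon_k+O_h(\xi/k+k^{\theta-2}).$$
The error terms have bounded sums, since $\nu<1/2$ and $R_k=O_h(k^\theta)$. Finally,
$$2D_k(D_{k+1}-D_k)=D_{k+1}^2-D_k^2-(\xi-q)^2.$$
Since $g_k=O(1/k)$ and $g_k-g_{k+1}=O(k^{-2})$, summation by parts bounds the sum of the remaining terms. This proves (19).

By the gamma integral, $\int_0^\infty e^{-F_n}\,dC/C=1$ for every path. Hence (19) implies, for every test,
$$\int_1^2Q^C\big(\text{accept},\,\mathcal B_n^C(h)\big)\,\frac{dC}C\le O_h(1)\,\widetilde Q(\text{accept}).\tag{20}$$

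Fix $\varepsilon>0$. Under either assumption of the converse, (17) holds for each $C\in[1,2]$, with some integer $h$ and for all $n$ beyond some $n_0$. For a given pair $(h,n_0)$, the set of such $C$ is Borel. There are countably many pairs, so one of these sets has positive measure. Inequality (20) now gives $\widetilde Q(\text{accept})\ge n^{-e-2\varepsilon}$ for large $n$. ∎
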